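# Restoring EF1 from Round-Robin: Near-EF1 Transfer Paths for Additive Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to restore *envy-freeness up to one item* (EF1) after a new agent arrives or an agent loses some of her goods. Items move one at a time, and the allocation must stay *near-EF1*: after each move, everyone except the affected agent is envy-free up to one item. Chandramouleeswaran, Nimbhorkar, and Rathi introduced this problem and showed that it can be unsolvable from an arbitrary allocation. We ask whether a planner who chooses the allocation beforehand, without knowing what will happen, can always keep it solvable.

For additive valuations over goods, the answer is yes. Starting from any round-robin allocation, every sequence of arrivals and losses can be repaired, one event at a time, by single-item transfers. Suppose there are $n$ agents and $m$ items, and let $K=\lceil m/(n-1)\rceil$. An arrival needs at most $4^K$ transfers and a loss needs $O(m^2 4^K)$. Either can also be repaired with $n^{O(n)}m^6$ transfers. Our algorithms use only the agents' rankings, and any such algorithm needs $2^{K-2}$ transfers on some instances in which $n$ is exponential in $K$.

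The guarantee for arrivals fails if the planner maximizes Nash welfare instead. It can fail for every initial EF1 allocation if the newcomer's amount of EF1-envy is never allowed to increase.

## 1 Introduction

Fair division asks how to share resources among agents with different preferences. For indivisible goods, a standard criterion is *envy-freeness up to one item* (EF1) [Bud11, LMMS04]. It permits one agent to envy another only if deleting a single item from the envied bundle removes the envy. For additive valuations, letting the agents pick items in round-robin order produces an EF1 allocation.

An allocation often outlives the circumstances in which it was computed: a new member joins a laboratory, or someone's equipment breaks. Chandramouleeswaran, Nimbhorkar, and Rathi [CNR25] model this by the EF1-Restoration problem. Its goal is to regain EF1 by transferring one item at a time, without treating the unaffected agents unfairly along the way. They solve it for identical monotone valuations and for orientations of multigraphs with binary valuations. They also show that restoration may be impossible, even for additive binary valuations.

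In those negative instances, the adversary chooses the allocation as well as the disruption. In applications, however, the allocation was chosen by the planner. This suggests the following question.

> *Does every instance have an EF1 allocation that can be restored by single-item transfers, whoever arrives and whatever an agent loses? Can the repaired allocation have the same property again?*

We answer both parts positively for additive goods, in the model where every intermediate allocation must be *near-EF1*, that is, EF1 for all agents but the affected one.

The difficulty is that transfers are much weaker than exchanges. If two agents each hold two of four equally valuable items, then every exchange preserves EF1 and every transfer destroys it (cf. [IKSY24, Appendix A]). In general, an agent who must replace an item may become too envious if she gives first, and too envied if she receives first.

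Our approach is to first rearrange the items picked in *later* rounds, until she envies nobody on those items. She can then give before she receives, after which we undo the rearrangement. The rearrangement requires replacements of its own, so the construction is recursive. The affected agent's bundle has enough room to serve as working space for the whole recursion.

**Our Contribution:** We work with *layered* allocations, a class that contains all round-robin allocations. All items are goods and all valuations are additive. We write $n$ for the number of agents including the affected one, $m$ for the number of items, and $K=\lceil m/(n-1)\rceil$. Our results are listed below and summarized in Table 1.

1. In Sections 4 and 5, we show that a layered allocation can be restored through near-EF1 allocations after any arrival (Theorem 1) and after any loss by one agent (Theorem 2). The outcome is layered, so the process can continue indefinitely. The number of transfers is polynomial if $n$ is fixed or if $m=O(n\log n)$. We do not obtain a polynomial bound in general.

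2. In Section 6, we show that for algorithms that see only rankings, any bound in terms of $K$ alone must be exponential (Theorem 3).

3. In Section 7, we show that a maximum Nash welfare allocation need not be restorable. We also show that under the stricter *valid transfers* of [CNR25], which may not increase even the affected agent's EF1-envy, there may be no initial allocation that withstands every arrival (Theorem 4).

| Start | Event | Requirement on the path | Number of transfers | Reference |
|---|---|---|---|---|
| Any layered allocation | Arrival | Near-EF1 | $\le\min\{4^K,\ n^{O(n)}m^6\}$ | Theorem 1 |
| Any layered allocation | Loss | Near-EF1 | $\le\min\{O(m^24^K),\ n^{O(n)}m^6\}$ | Theorem 2 |
| Round-robin | Arrival | Near-EF1, given only rankings | $\ge 2^{K-2}$ on some instances with $n=2^{\Theta(K)}$ | Theorem 3 |
| Maximum Nash welfare | Arrival | Near-EF1 | May be impossible | Theorem 4(i) |
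| Planner's choice of EF1 allocation | Arrival | Valid transfers | May be impossible | Theorem 4(ii) |

*Table 1: Our results for additive goods.*

**Further Related Work:** Besides [CNR25], the closest work is by Frank and Suksompong [FS26], who continue the study of reachability between EF1 allocations begun by Igarashi et al. [IKSY24]. They prove that allocations produced by recursively balanced picking sequences are connected through EF1 allocations when both exchanges and transfers are allowed. With transfers alone, they connect EF1 allocations for binary valuations through allocations that are envy-free up to two items. To our knowledge, no earlier restoration result covers arbitrary additive valuations and any number of agents while using only transfers and keeping the unaffected agents exactly EF1-happy.

The idea of preparing for change by using round-robin appears in Mutzari, Aumann, and Kraus [MAK23], who study repair after goods or agents are added or removed. Konev et al. [KPKP26] pursue it for changes in valuations. Bredereck et al. [BDI+26] and Yuen et al. [YIKS25] study reaching fairness with few reallocations or exchanges. The concern in this line of work is how much must change, whereas ours is whether the change can be made one item at a time without unfairness.

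Layered allocations were used by Yang [Yan22] for online allocation with adjustments, a model due to He et al. [HPPZ19]. Our insertion procedure is essentially Yang's layer update; see also Huang and Teh [HT26]. Section 4, which still uses exchanges, is thus an adaptation of known techniques. The main new step is the elimination of exchanges in Section 5. Its pattern of doing work, using the result, and undoing the work is borrowed from reversible computation [Ben89].

## 2 Notation and Preliminaries

Let $\mathcal G$ be a set of $m$ indivisible goods. Each agent $i$ has a nonnegative additive valuation $v_i$. An *allocation* $Y$ of a set $R\subseteq\mathcal G$ partitions $R$ into bundles $Y_i$, one for each agent. If $E$ and $Y$ allocate disjoint sets, then $E+Y$ gives agent $i$ the bundle $E_i\cup Y_i$.

**Definition 2.1 (EF1).** For $Y_j\neq\emptyset$, let
$$\varepsilon_{i\to j}(Y)=\min_{g\in Y_j}v_i(Y_j\setminus\{g\})-v_i(Y_i).$$
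Set $\varepsilon_{i\to j}(Y)=0$ if $Y_j=\emptyset$. Agent $i$ *EF1-envies* $j$ if this amount is positive. She is *EF1-happy* if she EF1-envies nobody. The allocation is *EF1* if all agents are EF1-happy.

Every agent fixes a strict ranking of the items, consistent with her valuation. A *prefix* of her ranking is the set of her $q$ best items, for some $q\ge0$.

**Definition 2.2 (Deficit).** The *deficit* of $i$ towards $j$ is
$$\delta_{i\to j}(Y)=\max_P\big(|Y_j\cap P|-|Y_i\cap P|\big),$$
where $P$ ranges over the prefixes of $i$'s ranking. Note that $0\le\delta_{i\to j}(Y)\le|Y_j|$.

The condition that all deficits are at most $1$ is known as SD-EF1 [FSV20]. The next fact is standard.

**Lemma 2.3.** *We have $\delta_{i\to j}(Y)\le1$ if and only if $i$ does not EF1-envy $j$ under any additive valuation consistent with her ranking.*

*Proof.* Suppose the deficit is at most $1$. The prefix ending at the $(q+1)$-st best item of $Y_j$ contains at least $q$ items of $Y_i$. So $i$ ranks the $q$-th best item of $Y_i$ above the $(q+1)$-st best item of $Y_j$. Summing over $q$ shows that there is no EF1-envy.

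Conversely, suppose a prefix $P$ witnesses a deficit of at least $2$. Values sufficiently close to $1$ on $P$ and to $0$ elsewhere produce EF1-envy. ∎

**Lemma 2.4.** *Let $Y$ allocate $R$, and let $E$ allocate a set disjoint from $R$. Then*
$$\delta_{i\to j}(E+Y)\le\delta_{i\to j}(E)+\delta_{i\to j}(Y)\le|E_j|+\delta_{i\to j}(Y).\tag{1}$$
*If $E_i$ contains an item that $i$ ranks above all of $R$, then*
$$\delta_{i\to j}(E+Y)\le|E_j|+\max\{\delta_{i\to j}(Y)-1,\,0\}.\tag{2}$$

*Proof.* Inequality (1) is immediate. For (2), let $g$ be the item in question. A prefix that omits $g$ is disjoint from $R$, so it gives a difference of at most $|E_j|$. A prefix that contains $g$ gives at most $|E_j|-1+\delta_{i\to j}(Y)$. ∎

**Definition 2.5 (Layered allocation).** An allocation of $R$ is *layered among a set $B$ of agents* if these agents hold all of $R$, and $R$ splits into nonempty *layers* $L_1,\dots,L_k$ such that:

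1. every agent in $B$ has exactly one item in each of $L_1,\dots,L_{k-1}$, and at most one in $L_k$;
2. every agent in $B$ ranks her item in any layer above all items in later layers.

Its *depth* is $k=\lceil|R|/|B|\rceil$.

We also write $L_t$ for the allocation of the items in that layer. Round-robin allocations are layered, with the rounds as layers. By (2) and induction on the depth, all deficits within $B$ are at most $1$. Hence layered allocations are EF1.

## 3 Our Problem and Contribution

### 3.1 Problem Setup

Throughout, $u$ denotes the *affected* agent and $A$ the set of all other agents. We write $p=|A|=n-1\ge1$ and $K=\lceil m/p\rceil$, where $m$ counts the items before the event.

**Definition 3.1 (Events).** In an *arrival*, the items are allocated among $A$, and $u$ joins with an empty bundle and an arbitrary nonnegative additive valuation. In a *loss*, the items are allocated among $A\cup\{u\}$, and a nonempty subset of $u$'s bundle is deleted from the instance.

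A *transfer* moves one item from one agent to another. A *path* is a sequence of allocations in which consecutive ones differ by a transfer. Its *length* is the number of transfers.

**Definition 3.2 (Restoration).** An allocation is *near-EF1* if every agent in $A$ is EF1-happy; in particular, none of them EF1-envies $u$. A *restoration* is a path of near-EF1 allocations from the allocation left by the event to an EF1 allocation.

This is the requirement in the conference version of [CNR25] and in Section 6 of its full version. The full version also defines a stricter notion: a transfer from $X$ to $Y$ is *valid* if $\varepsilon_{i\to j}(Y)\le\max\{0,\varepsilon_{i\to j}(X)\}$ for all $i$ and $j$, including $i=u$.

**Problem 3.3.** Choose an EF1 allocation so that every arrival and every loss admits a restoration, ending in an allocation that has the same property again.

### 3.2 Our Main Results

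**Theorem 1.** *For additive goods, every arrival at a layered allocation admits a restoration that ends in a layered allocation and has length at most $\min\{4^K,\ n^{O(n)}m^6\}$.*

For an arrival, $K$ is the size of the largest bundle. Thus the first bound does not grow with the number of agents.

**Theorem 2.** *For additive goods, every loss from a layered allocation admits a restoration that ends in a layered allocation and has length at most $\min\{O(m^24^K),\ n^{O(n)}m^6\}$.*

Both proofs are constructive and use only the rankings. Applying them repeatedly solves Problem 3.3.

**Corollary 3.4.** *For additive goods, starting from any round-robin allocation, every sequence of arrivals and losses can be handled by one restoration after each event.*

**Remark 3.5.** Agent $u$ has no guarantee during a restoration. She may hand over items temporarily, and she may be EF1-happy at one point and unhappy later. If only one event matters, we can stop at the first EF1 allocation on the path. Then no EF1-happy agent, including $u$, ever becomes unhappy.

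Call an algorithm *ordinal* if it is given only the allocation and the rankings, and must output a path that is a restoration for all consistent additive valuations. For such algorithms, the bound $4^K$ is optimal up to the base of the exponential.

**Theorem 3.** *For every $K\ge2$, there is a round-robin allocation among $2^{\Theta(K)}$ agents with $K$ items each, and an arrival, on which every ordinal algorithm makes at least $2^{K-2}$ transfers.*

Finally, both the choice of allocation and the near-EF1 model matter in Theorem 1.

**Theorem 4.** *There are instances with three initial agents and additive goods in which:*

1. *some arrival at a maximum Nash welfare allocation admits no restoration;*
2. *the initial agents are identical, and for every EF1 allocation there is an arrival after which no sequence of valid transfers reaches EF1.*

We refer to these two parts as (i) and (ii).

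## 4 EF1-Restoration with Swaps

In this section, we describe the restoration algorithm using an auxiliary operation, called a swap, in which an agent exchanges one item with $u$. Section 5 replaces every swap by transfers.

### 4.1 Safe Allocations and Caps

We first measure how much working space $u$ provides.

**Definition 4.1 (Safety).** For $s\ge1$, an allocation is *$s$-safe* if $\delta_{i\to j}\le1$ and $\delta_{i\to u}\le s$ for all $i,j\in A$. A path is $s$-safe if all its allocations are.

A $1$-safe allocation is near-EF1 by Lemma 2.3. The reverse of an $s$-safe path is $s$-safe.

**Definition 4.2 (Cap).** A *cap* for a set $R$ is an allocation of some items outside $R$ in which $u$ has at most one item, and each agent in $A$ has exactly one item, which she ranks above all of $R$. The cap is *open* if $u$ has no item in it.

Inequality (2) immediately gives the following.

**Lemma 4.3.** *Let $Y$ allocate $R$, let $E$ be a cap for $R$, and let $s\ge1$. If $Y$ is $s$-safe, then so is $E+Y$. If $E$ is open and $Y$ is $(s+1)$-safe, then $E+Y$ is $s$-safe.*

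We say that a path is run *under* a cap when the items of the cap stay in place throughout.

### 4.2 Extracting and Inserting an Item

A *state* consists of an allocation $Z$ that is layered among $A$, together with at most one further item held by $u$. We write it as $(Z,h)$ or $(Z,\emptyset)$. Every state is $1$-safe. A layer is *full* if every agent in $A$ has an item in it.

**Definition 4.4 (Swap).** Let $(Z,h)$ be a state, let $L_t$ be a full layer, and let $a\in A$ hold $g\in L_t$. Suppose that

- **(S1)** every agent in $A$ ranks her items in $L_1,\dots,L_{t-1}$ above $h$, and
- **(S2)** agent $a$ ranks $h$ above all items in the layers after $L_t$.

The *swap by $a$ at layer $t$* gives $h$ to $a$ and $g$ to $u$. The result is a state, with $h$ replacing $g$ in $L_t$.

**Algorithm 1: Two procedures on states**

```
Extract(h):        // u holds nothing; h lies in L_t and is held by b
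    if L_t is the last layer: transfer h to u
    else:
        f <- b's favorite item in the layers after L_t
        Extract(f)
        perform the swap by b at layer t

Insert:            // u holds one item
    t <- 1
    while L_t exists and is full:
        while some a in A prefers u's item to her own item in L_t:
            perform the swap by a at layer t
        t <- t + 1
    transfer u's item to an agent of A who has no item in L_t
```

**Lemma 4.5.** *Let $Z$ have depth $k$.*

1. *Extract$(h)$ leads from $(Z,\emptyset)$ to a state $(Z',h)$. It uses one transfer and at most one swap at each of the layers $1,\dots,k-1$. It leaves the layers before that of $h$ unchanged, and in the layer of $h$ it affects only the owner of $h$.*
2. *Insert leads from $(Z,h)$ to a state $(Z',\emptyset)$. It uses one transfer and at most $p^2$ swaps at each full layer.*

*Proof.* For the first part, use downward induction on the layer $t$ of $h$. Removing an item from the last layer preserves layeredness. Otherwise, extracting $f$ leaves $L_1,\dots,L_t$ unchanged. The subsequent swap satisfies (S1) because $f$ came from a later layer, and (S2) by the choice of $f$.

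For the second part, we claim that (S1) holds whenever layer $t$ is being processed. It holds on entry, because the preceding layer, if any, was left only when every agent preferred her item there to $u$'s item. It persists because swaps give $u$ items from $L_t$. Condition (S2) holds because $a$ improves on an item that she already prefers to all later layers. The final transfer preserves layeredness by (S1).

The swaps at one layer involve only $p+1$ items, and each improves the item of the swapping agent. So each agent swaps at most $p$ times there. ∎

### 4.3 The Restoration Algorithm

Let $L_1,\dots,L_k$ be the layers of the original allocation, with any lost items deleted. Let $r$ be the first layer in which $u$ has no item. For an arrival, $r=1$.

If $r\ge k$, then the allocation is already layered among $A\cup\{u\}$ and there is nothing to do. We therefore assume $r<k$, which implies $p<m$ and $K\le 2m/p$.

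**Algorithm 2: Restoration with swaps**

```
Phase 1: for t = k down to r+1:
             if u has an item in L_t:
                 run Insert on the state formed by the items of L_t, ..., L_k

Phase 2: Z <- the current allocation of the items of L_{r+1}, ..., L_k
         while Z is nonempty:
             h <- u's favorite item in Z
             run Extract(h) on Z, obtaining (Z', h)
             set aside h together with the first layer of Z', if any
             Z <- the remaining layers of Z'
```

**Lemma 4.6.** *Algorithm 2 ends in an allocation that is layered among $A\cup\{u\}$, after $O(m^2)$ transfers and swaps. Suppose each swap is replaced by a $2$-safe path between the same two states. Then the resulting path on all the items is $1$-safe, and hence is a restoration.*

*Proof.* By downward induction, after iteration $t$ of Phase 1 the items of $L_t\cup\dots\cup L_k$ are layered among $A$. Indeed, before that iteration, the items held by $A$ in $L_t$ form a first layer on top of the later items. Together with $u$'s item, if any, they all form a state, and Lemma 4.5 applies.

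Let $M_1,\dots,M_q$ be the sets put aside in Phase 2. For $j<q$, the set $M_j$ is a cap for $M_{j+1}\cup\dots\cup M_q$. For every $j$, agent $u$'s item in $M_j$ is her favorite in $M_j\cup\dots\cup M_q$.

Now relabel the layers, without moving any item. Count $u$'s item from $M_1$ as part of $L_r$, and her item from $M_{j+1}$ as part of $M_j$. Discard $M_q$ if it becomes empty. Each layer but possibly the last now contains an item of every agent. Relabeling only shrinks the set of items after any layer, so the ranking condition is preserved for $A$ and for $u$'s first $r-1$ items. It holds for $u$'s other items because they were chosen as favorites. The allocation is therefore layered.

Phase 1 makes at most $K$ calls of at most $pm+1$ operations each. Phase 2 makes at most $K$ calls of at most $K$ operations each. The total is $O(m^2)$.

Finally, every call runs under a sequence of caps. These are $L_1,\dots,L_r$, followed by the unprocessed layers in Phase 1 or the sets already put aside in Phase 2. The cap $L_r$ is open, so Lemma 4.3 turns $2$-safety inside the call into $1$-safety overall. ∎

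## 5 EF1-Restoration with Transfers Alone

In this section, we prove Theorems 1 and 2. We first reduce a swap to a rearrangement of the later layers. We then give two ways to carry out that rearrangement, one efficient for small bundles and one for few agents.

### 5.1 Replacing a Swap by Transfers

**Definition 5.1.** For $a\in A$, an allocation is *$a$-favorable* if it is $1$-safe and $\delta_{a\to j}=0$ for all $j\in A\cup\{u\}$.

**Lemma 5.2.** *Consider a swap by $a$ at layer $t$ of a state $(Z,h)$. Let $W$ consist of the layers after $L_t$, and let $s\ge2$. Suppose an $(s+t-1)$-safe path of length $\lambda$ leads from $(W,\emptyset)$ to an $a$-favorable allocation $Y$. Then the swap can be replaced by an $s$-safe path of length $2\lambda+2$.*

*Proof.* Ignore the first $t-1$ layers for the moment. Let $g$ be $a$'s item in $L_t$, and proceed as follows.

1. Run the given path to $Y$.
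2. Transfer $g$ from $a$ to $u$.
3. Transfer $h$ from $u$ to $a$.
4. Run the given path backwards.

Step 1 runs under the cap formed by $L_t$ and $u$'s item $h$. By (S2), step 4 also runs under a cap, in which $a$ holds $h$ and $u$ holds $g$. Both are $(s+t-1)$-safe by Lemma 4.3.

The only other allocation is the one between steps 2 and 3. It has the form $E+Y$, where $E_a=\emptyset$, $E_u=\{g,h\}$, and every other agent keeps her item of $L_t$. For $i\in A\setminus\{a\}$, inequality (2) and the $1$-safety of $Y$ give $\delta_{i\to j}(E+Y)\le|E_j|$. For $i=a$, inequality (1) gives the same bound, since $\delta_{a\to j}(Y)=0$. So this allocation is $2$-safe.

By (S1), the layers $L_{t-1},\dots,L_1$ are successive open caps. Putting them back makes the whole path $s$-safe. ∎

### 5.2 A Bound in Terms of Bundle Size

**Lemma 5.3.** *Let $Z$ be layered among $A$ with depth $k$, and let $a\in A$. There is a $2$-safe path of length at most $4^k-1$ from $(Z,\emptyset)$ to an $a$-favorable allocation.*

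*Proof.* We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, let $h$ be $a$'s favorite item in $Z$. It lies in $L_1$.

Suppose $k=1$. If $a$ does not hold $h$, she gives her item, if she has one, to $u$, and then receives $h$ from its owner. No bundle ever has two items, and $a$ ends with her favorite.

Now let $k\ge2$. By Lemma 5.2 and the induction hypothesis, a swap at layer $t$ of a state of depth at most $k$ can be replaced by a $2$-safe path of length at most $2\cdot4^{k-t}$. By Lemma 4.5, any extraction from $Z$ can therefore be carried out by a $2$-safe path of length at most
$$1+\sum_{t=1}^{k-1}2\cdot4^{k-t}=\tfrac23\,4^k-\tfrac53.\tag{3}$$

If $a$ holds $h$, apply the induction hypothesis to the later layers, under the cap $L_1$. Otherwise, extract $h$. The first layer is still full, and the swap by $a$ at layer $1$ is permitted. Perform steps 1–3 from the proof of Lemma 5.2 for this swap, using the induction hypothesis in step 1, and omit step 4.

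In both cases, we reach an allocation $E+Y$, where $Y$ is $a$-favorable and $E$ is a cap in which $a$ holds $h$. It is $1$-safe by Lemma 4.3. Since $h$ is $a$'s favorite and each $E_j$ has at most one item, $\delta_{a\to j}(E)=0$. So $E+Y$ is $a$-favorable by (1). The length of the path is at most
$$\big(\tfrac23\,4^k-\tfrac53\big)+\big(4^{k-1}-1\big)+2=\tfrac{11}{12}\,4^k-\tfrac23\le4^k-1.\qquad∎$$

### 5.3 A Bound in Terms of the Number of Agents

The preceding recursion can be as deep as the allocation, because $u$ may hold one item for each pending call. We now arrange that she holds nothing from the earlier layers when a recursive call is made. Each call then has more working space than its parent, and after $O(p)$ levels there is enough space to finish directly.

For an order $\pi$ of $A$, let $\mathrm{RR}_\pi(R)$ be the round-robin allocation of $R$ among $A$. In this allocation, $\delta_{i\to j}=0$ whenever $i$ precedes $j$, since $i$ prefers her own pick to $j$'s pick in every round.

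Let $T_s$ be the least number such that, for every $R\subseteq\mathcal G$, every allocation $Z$ of $R$ layered among $A$, and every $\pi$, some $s$-safe path of length at most $T_s$ leads from $(Z,\emptyset)$ to $(\mathrm{RR}_\pi(R),\emptyset)$. Set $T_s=\infty$ if there is no such number. Clearly $T_{s+1}\le T_s$.

**Lemma 5.4.** *Let $E$ allocate items outside $R$ so that the agents in an initial segment of $\pi$ have nothing, every other agent in $A$ has exactly one item, which she ranks above all of $R$, and $u$ has at most $s$ items. Then $E+\mathrm{RR}_\pi(R)$ is $s$-safe.*

*Proof.* Deficits towards $u$ are at most $|E_u|\le s$. Let $i,j\in A$. If $i$ is outside the initial segment, apply (2). If both are inside it, (1) gives a deficit of at most $0+1$. If only $i$ is inside it, then $i$ precedes $j$, and (1) gives at most $1+0$. ∎

**Lemma 5.5.** $T_{2p}=O(m^2)$.

*Proof.* Agent $u$ will never hold more than $2p$ items, so we need only control deficits within $A$.

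To *reset* a layer, the agents hand their items in it to $u$ in the order $\pi$, and then receive new items from $u$ in the reverse order. Suppose the later layers form a round-robin allocation for $\pi$, and both the old and the new layer are open caps for it. Then deficits within $A$ stay at most $1$ by Lemma 5.4. The same is clear if there are no later layers.

*Adding or removing one item.* Suppose $A$ holds $\mathrm{RR}_\pi(S)$, with first layer $L$. Suppose $u$ holds $h$, and possibly other items that she keeps throughout. We show how to reach $\mathrm{RR}_\pi(S\cup\{h\})$.

If $|S|<p$, one reset suffices. Otherwise, compare the first rounds of round-robin on $S$ and on $S\cup\{h\}$. Before each pick, the second run has the same available items as the first, plus one extra item. The picking agent either makes the same choice in both runs, or takes the extra item, in which case her old choice becomes the extra item. Thus the new first layer consists of $L\cup\{h\}$ minus one item $h'$.

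Install this layer by a reset. It is an open cap for $(S\setminus L)\cup\{h'\}$, so we can continue under it by adding $h'$ to $\mathrm{RR}_\pi(S\setminus L)$. In total, this takes at most $2m$ transfers, and $u$ holds at most $p$ more items than at the start. The reverse path removes any prescribed item from a round-robin allocation.

*Converting a layered allocation.* If $Z$ has only one layer, reset it. Otherwise, let $L$ be its first layer. Under this cap, recursively convert the later layers to $\mathrm{RR}_\pi(R\setminus L)$. Let $L^*$ be the first layer of $\mathrm{RR}_\pi(R)$, and do the following.

1. Under the cap $L$, remove the items of $L^*\setminus L$ one by one, leaving them with $u$.
2. Reset $L$ to $L^*$. Both are open caps for $R\setminus(L\cup L^*)$.
3. Under the cap $L^*$, add the items of $L\setminus L^*$ one by one.

Agent $u$ holds at most $p$ items between these operations, and hence at most $2p$ during them. Each of the at most $2m/p$ layers costs $O(pm)$ transfers. ∎

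**Lemma 5.6.** *Let $W$ be layered among $A$, let $a\in A$, and let $s\ge2$. If $T_{s+1}$ is finite, then an $s$-safe path of length at most $T_{s+1}+3$ leads from $(W,\emptyset)$ to an $a$-favorable allocation.*

*Proof.* For depth at most $1$, use Lemma 5.3. Otherwise, let $h\in L_1$ be $a$'s favorite item in $W$, and let $b$ be its owner. Choose $\pi$ to begin with $a$ if $b=a$, and with $b,a$ if $b\ne a$.

Convert the later layers to their round-robin allocation $Y$ for $\pi$ by an $(s+1)$-safe path of length at most $T_{s+1}$. Under the open cap $L_1$, this path is $s$-safe. If $b=a$, the result is $a$-favorable by (1).

If $b\neq a$, make three more transfers: $b$ gives $h$ to $u$, then $a$ gives her item of $L_1$ to $u$, and then $u$ gives $h$ to $a$. By Lemma 5.4, all three resulting allocations are $2$-safe, and the last is $1$-safe.

Write the last one as $E+Y$. Since $E_b=\emptyset$, inequality (2) gives $\delta_{a\to b}(E+Y)=0$. For every other $j$, including $u$, both $\delta_{a\to j}(E)$ and $\delta_{a\to j}(Y)$ are $0$, so (1) applies. ∎

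**Lemma 5.7.** $T_2\le n^{O(n)}m^4$.

*Proof.* We first convert $Z$ to $\mathrm{RR}_\pi(R)$ using swaps, fixing the layers from first to last.

To fix a layer $L_e$ other than the last, work in the state formed by $L_e$ and the later layers. Consider the agents $x$ in the order $\pi$. Let $h$ be $x$'s favorite item in this state, excluding the items that her predecessors hold in $L_e$. Then $h\in L_e$, because $x$ prefers her own item in $L_e$ to all later items. If $x$ does not hold $h$, run Extract$(h)$, perform the swap by $x$ at layer $e$, and run Insert.

The extraction does not affect the items of $x$'s predecessors in $L_e$. During Insert, neither they nor $x$ swap at layer $e$, since each already holds her round-robin pick and $u$ never holds the pick of an earlier agent. So once all agents have been considered, $L_e$ is correct.

In the last layer, place each misplaced item using at most three transfers. Its intended owner gives her current item of that layer, if any, to $u$. She then receives the correct item from its holder, and $u$ passes the first item to that holder. Nobody ever holds two items of this layer, so these steps are $1$-safe.

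Fixing one agent's item in a layer $e\le t$ causes at most $p^2+2\le3p^2$ swaps at layer $t$. Altogether, there are at most $3p^3t$ swaps at layer $t$, and at most $3m$ other transfers.

Fix $s\ge2$. By Lemma 5.2, and Lemma 5.6 with parameter $s+t-1$, a swap at layer $t$ can be replaced by an $s$-safe path of length at most $2T_{s+t}+8$. Hence
$$T_s\le3m+\sum_{t=1}^{m}3p^3t\,(2T_{s+t}+8).$$
For $t<2p$, use $T_{s+t}\le T_{s+1}$. For $t\ge2p$, use $T_{s+t}\le T_{2p}=O(m^2)$. This gives
$$T_s\le12p^5\,T_{s+1}+O(p^3m^4).$$
Starting from Lemma 5.5 and applying this for $s=2p-1,\dots,2$ proves the claim. ∎

### 5.4 Proofs of Theorems 1 and 2

Run Algorithm 2. By Lemma 4.6, it suffices to replace each swap by a $2$-safe path.

First use Lemmas 5.2 and 5.3. Each swap costs at most $2\cdot4^K$ transfers, for a total of $O(m^24^K)$. For an arrival, Phase 1 does nothing, and Phase 2 extracts from allocations of strictly decreasing depths, starting at $K-1$. By (3), which also holds for $k=1$, the total is then at most $\sum_{k=1}^{K-1}\frac23\,4^k<4^K$.

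Alternatively, use Lemmas 5.2, 5.6, and 5.7. Each swap costs at most $2T_3+8\le n^{O(n)}m^4$ transfers, for a total of $n^{O(n)}m^6$. ∎

**Remark 5.8.** Additivity was used only in the forward direction of Lemma 2.3. That direction holds for any monotone valuation in which replacing an item by a higher-ranked one never lowers the value of a bundle. Theorems 1 and 2 therefore extend to these *responsive* valuations, which include budget-additive and unit-demand valuations.

## 6 A Lower Bound for Ordinal Algorithms

In this section, we prove Theorem 3. By Lemma 2.3, an ordinal algorithm must output a $1$-safe path at the end of which $u$'s deficits are also at most $1$.

**Construction of the instance:** A *type* is a subset $\tau\subseteq\{2,\dots,K\}$ containing $2$. There are $2^{K-2}$ types. Let $N=2^{K-1}$. Create $N$ agents of each type, and $N$ further agents called *$t$-watchers* for each $t\in\{1,\dots,K\}$.

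Every such agent $x$ initially owns $K$ items $x_1,\dots,x_K$, where $x_t$ has *level* $t$. The items initially owned by typed agents are *ordinary*. The rankings begin as follows, with all unspecified comparisons arbitrary.

- A $t$-watcher $w$ ranks $w_1,\dots,w_{t-1}$ first, then all ordinary items of level at most $t$, and then $w_t,\dots,w_K$.
- An agent $x$ of type $\tau$, with $\ell=\max\tau$, ranks
$$x_1,\dots,x_\ell,\ B_{\ell+1},\ x_{\ell+1},\ \dots,\ B_K,\ x_K.$$
Here $B_t$ consists of the items of level at most $t$ initially owned by agents of type $\tau\cup\{t\}$.
- The newcomer $u$ ranks $y_1,y_2$ first, where $y$ is one fixed agent of type $\{2\}$.

Order the typed agents by nonincreasing $\max\tau$, and put the watchers last. Every item that an agent $x$ ranks above $x_t$ either has level below $t$, or has level $t$ and belongs to an earlier agent. So round-robin in this order produces the initial allocation.

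*Proof of Theorem 3.* Suppose a path of the required kind has fewer than $2^{K-2}$ transfers. Then fewer than $N$ agents take part in it. Each type and each class of watchers therefore has an *untouched* member, whose bundle never changes.

An untouched $t$-watcher holds exactly $t-1$ items of the prefix preceding her item $w_t$, and that prefix contains all ordinary items of level at most $t$. By $1$-safety,
$$\text{no bundle ever has more than } t \text{ ordinary items of level at most } t.\tag{4}$$

Call a type $\tau$ *active* if at some step an agent $x$ of this type gives away one of $x_1,\dots,x_{\max\tau}$. The type $\{2\}$ is active, since otherwise $\delta_{u\to y}\ge2$ at the end.

**Claim 6.1.** *If $\tau$ is active and $\max\tau<t\le K$, then $\tau\cup\{t\}$ is active.*

*Proof.* Take an agent $x$ and a step witnessing that $\tau$ is active. Let $P$ be the set of items that $x$ ranks above $x_t$. An untouched agent of type $\tau\cup\{t\}$ holds $t$ items of $P$, so $x$ holds at least $t-1$ items of $P$ after the step. The item she gave away lies in $P$, so she held at least $t$ before the step.

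All items of $P$ are ordinary and have level at most $t$. By (4), at most $t-1$ of those held by $x$ had level below $t$. Thus she held an item of $P$ of level exactly $t$. Such an item is $z_t$ for some agent $z$ of type $\tau\cup\{t\}$, who must have given it away. ∎

Every type arises from $\{2\}$ by repeatedly adding a new largest element, so all $2^{K-2}$ types are active. Each transfer has only one giver. The path therefore has at least $2^{K-2}$ transfers, a contradiction. ∎

The instance has exponentially many agents. Thus Theorem 3 does not exclude a bound polynomial in both $n$ and $m$.

## 7 Instances Where Restoration Is Not Possible

In this section, we prove the two parts of Theorem 4.

### 7.1 Maximum Nash Welfare

A maximum Nash welfare allocation maximizes the product of the agents' utilities. For additive goods it is EF1 [CKM+19].

*Proof of Theorem 4(i).* There are two items of kind $\alpha$ and four of kind $\beta$.

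| Agent | Value of $\alpha$ | Value of $\beta$ | Bundle |
|---|---|---|---|
| 1 | 3 | 4 | $\alpha,\alpha$ |
| 2 | 2 | 3 | $\beta,\beta$ |
| 3 | 2 | 3 | $\beta,\beta$ |
| $u$ | 1 | 0 | empty |

*Table 2: A maximum Nash welfare allocation among agents 1–3, and a newcomer.*

Before the arrival, the product of utilities is $216$. If agent 1 receives $x$ items of kind $\alpha$ and $y$ of kind $\beta$, the product is at most $(3x+4y)\lfloor(16-2x-3y)^2/4\rfloor$. For $x=0,1,2$, the maximum of this expression over $0\le y\le4$ is $200$, $210$, and $216$, respectively. So the allocation maximizes Nash welfare.

The newcomer EF1-envies agent 1 as long as agent 1 holds both $\alpha$ items. Any restoration must therefore involve agent 1. Consider the first transfer that does.

- If she gives away an item, her utility becomes $3$. One of the other three agents holds at least two $\beta$ items, and agent 1 EF1-envies that agent.
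- If she receives an item, it is a $\beta$ item. Agents 2 and 3 value her bundle at $4$ or more after any single removal. Only three items remain outside it, so one of them has utility at most $3$ and EF1-envies her.

In both cases, the allocation is not near-EF1. ∎

### 7.2 Valid Transfers

*Proof of Theorem 4(ii).* Three identical agents share eight *heavy* items of value $2$ and one *light* item of value $1$. Every EF1 allocation gives three items to each. Otherwise, some agent has at most two items, worth at most $4$, while another has at least four, worth at least $5$ after any single removal.

Fix any EF1 allocation. Suppose agent 1 holds the light item, together with heavy items $g$ and $h$. Let the newcomer $u$ value $g$ and $h$ at $8$ each, and every other item at $1$.

While agent 1 holds both $g$ and $h$, we have $\varepsilon_{u\to1}\ge8-7>0$. Any transfer to agent 1 during this time strictly increases that amount, and so is not valid. To reach EF1, agent 1 must therefore give away $g$ or $h$ before she receives anything.

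At that moment her utility drops to at most $3$. The other three agents hold seven heavy items, so one of them holds at least three, and agent 1 EF1-envies that agent. But agent 1 was initially EF1-happy, and valid transfers keep EF1-happy agents happy. This is a contradiction. ∎

## 8 Future Directions

For additive goods, choosing the initial allocation removes the obstruction to near-EF1 restoration after arrivals and losses. Several questions remain.

1. Does every layered allocation admit restorations of length polynomial in both $n$ and $m$? Can an algorithm that sees cardinal values avoid the exponential dependence on $K$?
2. Between near-EF1 paths and valid transfers lies the requirement that no new *pair* of agents develops EF1-envy, while the amounts may vary. Does Theorem 1 hold under this requirement?
3. Our construction relies on the open cap that an arrival or a loss creates. What can be done with transfers alone when an agent's valuation changes, so that there may be no such cap?
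4. Does every instance with general monotone valuations have an EF1 allocation that can be restored after every arrival?

## References

- **[BDI+26]** R. Bredereck, E. Deltl, T. Inamdar, P. Jain, P. Pandey, and B. Sun. Reaching fairness by reallocating goods. arXiv:2608.30669, 2026.
- **[Ben89]** C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4), 1989.
- **[Bud11]** E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6), 2011.
- **[CKM+19]** I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 7(3), 2019.
- **[CNR25]** H. Chandramouleeswaran, P. Nimbhorkar, and N. Rathi. Fair division in a variable setting. AAMAS 2025. Full version: arXiv:2410.14421.
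- **[FS26]** F. Frank and W. Suksompong. Reconfiguration in fair division revisited. arXiv:2609.15358, 2026.
- **[FSV20]** R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. EC 2020.
- **[HPPZ19]** J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. IJCAI 2019.
- **[HT26]** Y. Huang and N. Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026.
- **[IKSY24]** A. Igarashi, N. Kamiyama, W. Suksompong, and S. M. Yuen. Reachability of fair allocations via sequential exchanges. AAAI 2024. arXiv:2312.07241.
- **[KPKP26]** A. Konev, T. Ponitka, B. de Keijzer, and M. Polukarov. The fragility of EF1 allocations. arXiv:2612.18859, 2026.
- **[LMMS04]** R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. EC 2004.
- **[MAK23]** D. Mutzari, Y. Aumann, and S. Kraus. Resilient fair allocation of indivisible goods. AAMAS 2023.
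- **[Yan22]** M. Yang. Fairly allocating (contiguous) dynamic indivisible items with few adjustments. arXiv:2209.03286, 2022.
- **[YIKS25]** S. M. Yuen, A. Igarashi, N. Kamiyama, and W. Suksompong. Reforming an unfair allocation by exchanging goods. arXiv:2412.19264.
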